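# FROM SHADING TO SILHOUETTES: WHEN CONTOURS IDENTIFY THE SLOTS OF A MAX-MASK DECODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A max-mask decoder gives each pixel to the slot with the highest score. Such decoders are known to be identifiable when the visible colours of each object vary with all of its latents. This excludes flat-coloured sprites, whose latents move only a contour. We ask whether contours alone identify the slots. The obstacle is that two slots can draw one edge together. We prove that a single T-junction rules this out for the occluding object, for any number of pose parameters. We extend this to global identifiability under a geometric condition on how the silhouettes move. Translating sprites satisfy the condition, but they need the occlusion: two discs confined to separate regions are not identifiable. When the condition fails, we construct exact reconstructions in which one object's pose leaks into another object's slot. For convex sprites that translate and rotate in partly overlapping regions, the model is identifiable if and only if the sprite has constant width. Finally, quantising the scores removes both failures.

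## 1 INTRODUCTION

Object-centric models decode each slot into an image and a mask, and let the masks compete for pixels (Locatello et al., 2020). The first identifiability results for slots left this competition out (Brady et al., 2023; Lachapelle et al., 2023). Anonymous (2026) covered its hard limit, the max-mask decoder, and thereby allowed occlusion.

That theorem takes all its information from shading. It requires the gradients of the visible colours of an object to span its latent directions. For a flat-coloured sprite these gradients are zero, although its position, angle and size are plain to see. We ask whether a max-mask decoder that reproduces the contours must assign one slot to each object.

It need not. A pixel $p$ lies in the disc with centre $x$ and radius $r$ exactly when

$$r^2-(p^1-x^1)^2\;\ge\;(p^2-x^2)^2. \tag{1}$$

The left side can be the score of a slot that knows only $x^1$ and paints the colour of the disc. The right side can be the score of a slot that knows only $x^2$ and paints the background. The disc is drawn exactly, and neither slot knows where it is.

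**The Mechanism.** A slot can help draw an edge only if it paints one of the two colours that meet there. At a T-junction, the colour outside the front object changes abruptly along its contour. A continuous slot image cannot follow this change, so only the slot that paints the front object can move it. Away from junctions, a second slot can still push the contour by changing its own score. It cannot see the first slot, so the direction of its push at a pixel cannot depend on the pose. Whether such a push exists is a question of plane geometry.

**Contributions.**

*Occlusion binds objects to slots.* At most two slots influence a visible object, and exactly one influences the front object of a T-junction (Theorem 5). This leads to global identifiability without shading (Theorem 6).

*Two ways to fail.* Without occlusion, slots can split objects (Proposition 7). With occlusion, size and other motions can still leak (Proposition 8).

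*A geometric criterion and a repair.* Translations never admit the push described above, and convex sprites admit it exactly when their widths vary (Theorem 9 and Corollary 10). With quantised scores, neither occlusion nor this criterion is needed (Theorem 11).

## 2 BACKGROUND & LITERATURE REVIEW

Pixels are points $p\in\mathbb R^2$. A continuum is needed, because flat sprites produce only finitely many images on a finite grid.

**Definition 1 (Sprite scenes).** There are $k\ge2$ objects, numbered from front to back. Object $i$ has a *pose* $z_i$ in a connected open set $\mathcal Z_i\subseteq\mathbb R^n$. A *scene* is a point $\mathbf z\in\mathcal Z:=\prod_i\mathcal Z_i$. For a smooth function $\varphi_i$, the *silhouette* and the *contour* are

$$K_i(z_i):=\{p:\varphi_i(p,z_i)\ge0\},\qquad \Gamma_i(z_i):=\{p:\varphi_i(p,z_i)=0\}.$$

Silhouettes are bounded, locally uniformly in the pose. Each contour is one closed curve on which $\nabla_p\varphi_i\neq0$. The colours $c_0,\dots,c_k\in\mathbb R$ are distinct. The image is $f_p(\mathbf z):=c_i$ for the least $i$ with $p\in K_i(z_i)$, and $c_0$ if there is none. The *reach* of an object is the closure of the union of its silhouettes.

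Put $\nu_i:=\nabla_{z_i}\varphi_i$. When the pose has velocity $v$, the contour advances where $\nu_i\cdot v>0$ and retreats where $\nu_i\cdot v<0$.

**Definition 2 (Learned model).** There are $k$ slots $y_m\in\mathbb R^n$ and a background slot $m=0$ without a latent. Slot $m$ has a *colour* $\hat g_m(p,y_m)$ and a *score* $\hat s_m(p,y_m)$. The max-mask decoder is

$$\hat f_p(\boldsymbol y):=\hat g_w(p,y_w),\qquad w:=\min\arg\max_m \hat s_m(p,y_m).$$

A mixing map $\mathbf h:\mathcal Z\to\widehat{\mathcal Z}$ is *globally disentangled* if $\mathbf h_{\pi(i)}(\mathbf z)=\sigma_i(z_i)$ on $\mathcal Z$, for one permutation $\pi$ and injective maps $\sigma_i$.

The true image is itself a max-mask decoder. Give the background colour $c_0$ and score $-2$. Give slot $i$ colour $c_i$, with score $k+2-i$ on $K_i(y_i)$ and $-3$ elsewhere. We call this the *standard decoder*.

### 2.1 LITERATURE REVIEW

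**Identifiability of slots.** Brady et al. (2023; 2024), Lachapelle et al. (2023) and Matthes et al. (2025) impose conditions on derivatives of the generator. A pixel of a sprite scene has either zero derivative or none. The closest work is Anonymous (2026, Theorem 8), whose decoder we use and whose scores are likewise unrestricted on the learned side. Its ownership matrix must have full rank, and here that matrix vanishes. To our knowledge, no earlier guarantee for masked decoders applies to these data. Our theorem does not contain theirs: we treat flat objects, and we require a $C^1$ mixing map where they allow a homeomorphism.

**Competition between masks.** Lachapelle et al. (2023) and Wiedemer et al. (2023) observe that normalising masks across slots breaks additivity. Huang et al. (2026) list this competition among the limits on controlling position and scale. Our counterexamples show that its effect can survive exact reconstruction.

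**Occlusion as a cue.** T-junctions are a classical cue for which surface owns a border (Nakayama et al., 1989; Nitzberg & Mumford, 1990). We show that reconstruction forces slots to obey a version of this cue. Gao & Sick (2026) also obtain identifiability from visibility, using known measurement channels and consecutive observations. The checkerboard argument in Lemma 14 is the classical property of Ferrers relations (Riguet, 1951).

## 3 CONTOURS, T-JUNCTIONS, AND ONE-WAY FIELDS

**Definition 3 (Visible points and T-junctions).** A point of $\Gamma_i$ is *visible* if it lies on no other contour and in no $K_l$ with $l<i$. Two colours meet there: $c_i$ and an *outer colour*. For $i<j$, a *T-junction of $i$ over $j$* is a transversal crossing of $\Gamma_i$ and $\Gamma_j$ that lies on no other contour and in no $K_l$ with $l<j$, $l\ne i$.

**Definition 4 (One-way fields).** Let $V$ be a continuous, nowhere zero vector field on a nonempty open set $U\subseteq\mathcal Z_i$. A pixel $p$ is *entered* if $p\in\Gamma_i(a)$ and $\nu_i(p,a)\cdot V(a)>0$ for some $a\in U$. It is *left* if this holds with the opposite sign. The field is *one-way* if no pixel is both entered and left.

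For example, shrinking a disc is one-way. Sliding it to the right is not, since a pixel near its top is entered and soon afterwards left.

### 3.1 IDENTIFIABILITY FROM CONTOURS

A1 and A2 concern the learned model, and the other assumptions concern the data. We call the data *identifiable* if every learned model that satisfies A1 and A2 is globally disentangled.

**Assumption A1 (Continuous colours).** Each $\hat g_m$ is jointly continuous in the pixel and the slot. The scores are arbitrary.

**Assumption A2 (Exact reconstruction).** $\mathbf h$ is a $C^1$ diffeomorphism onto an open set $\widehat{\mathcal Z}$, and $\mathbf f=\hat{\mathbf f}\circ\mathbf h$.

**Assumption A3 (No stationary arcs).** For every pose and every $v\ne0$, the points with $\nu_i\cdot v\ne0$ are dense in the contour.

**Assumption A4 (Visibility).** Every object has a visible point in every scene. A dense set of scenes is in *general position*: contours meet transversally, and no three share a point.

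**Assumption A5 (Room to move).** Some scene $\mathbf z^*$ has pairwise disjoint silhouettes. For $l<i$, every silhouette of object $i$ is disjoint from some silhouette of object $l$.

**Assumption A6 (Occlusion).** For each $i<k$, some path of scenes leads from $\mathbf z^*$ to a scene with a T-junction of $i$ over another object. Along this path, no object in front of $i$ meets $K_i$.

**Assumption A7 (No one-way field).** No object has a one-way field.

**Notes on assumptions.** For translations, A3 excludes straight edges. For rigid motions it also excludes circular arcs. If poses include all small translations, general position is dense by Sard's theorem. A6 asks for one occlusion by each object that can occlude. Theorem 9 decides A7 in the main cases.

Let $X:=\mathbf h^{-1}$ and $J_{i,m}:=\partial X_i/\partial y_m$. The slots that *influence* object $i$ in a scene form the nonempty set

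$$S_i:=\{m\in[k]:J_{i,m}\ne0\}.$$

**Theorem 5 (A T-junction binds the front object to one slot).** *Assume A1 to A3, and fix a scene.*

1. *If object $i$ has a visible point, then $|S_i|\le2$.*
2. *If there is a T-junction of $i$ over $j$, then $S_i=\{m\}$ for some $m\notin S_j$.*

The proof is in Appendix B. One crossing point constrains all $n$ parameters of the front object, however large $n$ is.

**Theorem 6 (Contours identify the slots).** *Under A1 to A7, $\mathbf h$ is globally disentangled, and each $\sigma_i$ is a $C^1$ diffeomorphism onto its image. If $n=1$, A6 can be omitted.*

The proof is in Appendix C. By A7, an unoccluded object that is held by one slot cannot acquire a second. This carries Theorem 5 from the junctions back to $\mathbf z^*$. Partly hidden objects need a further argument, because the part of the contour that forbids a push may be covered. We show that a second slot would keep its influence while the other occluders are moved away.

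### 3.2 FAILURES OF IDENTIFIABILITY

**Proposition 7 (Without occlusion, slots split objects).** *Let $n=2$, and let objects $k-1$ and $k$ translate with disjoint reaches. Suppose that both are discs, or that both pose sets are sufficiently small axis-parallel squares. Then some model satisfying A1 and A2 stores their two horizontal positions in one slot and their two vertical positions in another.*

For two discs, every assumption except A6 holds.

**Proposition 8 (One-way fields leak).** *Let object $k$ have a smooth one-way field near a pose $a^0$, and let $j<k$. Suppose that one of the following holds.*

- *(a) No pixel is entered, and $K_k(a^0)$ is disjoint from some silhouette of object $j$.*
- *(b) $K_k(a^0)$ is disjoint from the reach of object $j$.*

*Then the data are not identifiable, even among smooth mixing maps.*

Both proofs are in Appendix E. Case (a) covers size: under A5, the data are never identifiable if the backmost object is convex and can be rescaled about an interior point.

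### 3.3 WHICH MOTIONS ARE ONE-WAY

A *convex family* has poses $a=(x,w)\in\mathbb R^2\times\mathbb R^{n-2}$ and silhouettes $x+K(w)$ whose contours have positive curvature. Its *width* $D(\theta,a)$ is the distance between the two supporting lines normal to the direction $\theta$.

**Theorem 9 (One-way fields and width).** *Assume A3 for the object in question.*

1. *An object of any shape that only translates, along a line or in the plane, has no one-way field.*
2. *A convex family whose widths do not depend on the pose has no one-way field.*
3. *A convex family with $\nabla_aD(\theta,a^0)\ne0$ for some $\theta$ has a smooth one-way field near $a^0$.*

The proof is in Appendix D.

**Corollary 10 (Constant width).** *Let all objects be copies of one convex sprite with positive curvature, posed by position and angle. Assume A3 to A6, and let some silhouette of object $k$ be disjoint from the reach of another object. Then the data are identifiable if and only if the sprite has constant width.*

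*Proof.* Rotating by $\alpha$ changes the width function $D(\theta)$ into $D(\theta-\alpha)$. If $D$ is constant, apply Theorems 9(2) and 6. Otherwise Theorem 9(3) applies at every pose, and Proposition 8(b) gives a counterexample. □

### 3.4 QUANTISED SCORES

**Theorem 11 (Quantised scores are identifiable).** *Assume A1 to A4. If the learned scores at each pixel take only countably many values, then $\mathbf h$ is globally disentangled.*

The proof is in Appendix B. The theorem covers decoders in which each slot emits a binary mask and a discrete layer index. The standard decoder is of this kind, so the restriction loses no accuracy on sprite scenes.

## 4 EXAMPLES

For $q\in\{2,3\}$, take the sprite with support function

$$H(\theta)=1+\tfrac1{10}\cos q\theta .$$

It has positive curvature because $H+H''>0$, and it lies between concentric discs of radii $0.9$ and $1.1$. Let the centre of object $i$ range over the open square of side $1.4$ around $(3i,0)$, and let its angle range over a short interval.

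The assumptions can be checked directly.

- **A3.** The normal speed of any nonzero velocity is a nonzero trigonometric polynomial.
- **A4.** The contour point directly above each centre is always visible.
- **A5.** An object at the middle of its square is outside the reach of all the others. Take these poses as $\mathbf z^*$.
- **A6.** Move objects $i$ and $i+1$ until their centres are $1.7$ apart, and perturb to general position.

Corollary 10 therefore applies. The rounded triangle ($q=3$) has constant width and is identifiable. The oval ($q=2$) is not. Table 1 lists the variants.

*Table 1: Identifiability of flat sprites.*

| Data | Arbitrary scores | Quantised scores |
|---|---|---|
| Discs sliding on separate rows | yes | yes |
| Discs translating in separate regions | no | yes |
| The scenes above, translation only | yes | yes |
| Translation and rotation, $q=3$ | yes | yes |
| Translation and rotation, $q=2$ | no | yes |
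| Translation and slight shrinking | no | yes |

## 5 CONCLUSION

Contours can identify the slots of a max-mask decoder, and occlusion is what binds the parameters of an object together. The guarantee depends on the shape and the motion, because real-valued scores let two slots share an edge. Quantised scores prevent this sharing.

Our results assume exact reconstruction, matched slot dimensions, distinct colours, a fixed depth order and a product of pose sets. They do not address training or finite temperature. Our counterexamples use discontinuous scores, as the standard decoder does. We have proved A7 necessary only in the cases of Proposition 8. In particular, we do not decide whether rotating ovals are identifiable when every object can reach every other in every pose.

# APPENDICES

## A NOTATION AND STANDARD RESULTS

The *strength* of slot $m$ at a pixel is the pair $(\hat s_m,-m)$, ordered lexicographically. Different slots have different strengths, and the strongest wins. An object is *exposed* if its contour meets no silhouette in front of it. Being exposed is an open condition on the scene, as is disjointness of two silhouettes.

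Besides the inverse and implicit function theorems, we use the following.

**SR1 (Sard).** The regular values of a $C^1$ map between surfaces are dense.

**SR2 (Peano).** A continuous vector field has a $C^1$ integral curve through every point.

**SR3 (Urysohn).** For two disjoint closed subsets of a metric space, some continuous real function takes a prescribed constant value on each.

**SR4 (Block-diagonal Jacobians).** If the Jacobian of $\mathbf h$ is block diagonal throughout the product $\mathcal Z$, then $\mathbf h_i(\mathbf z)=\sigma_i(z_i)$. Each $\sigma_i$ is a $C^1$ diffeomorphism onto its image, because $\mathbf h$ is.

## B EDGES AND T-JUNCTIONS

**Lemma 12 (At most one slot for each side of an edge).** *Assume A1 to A3. Let $p^0$ be a visible point of object $i$ in the scene $X(\boldsymbol y^0)$, with outer colour $c$. Then each $m\in S_i$ has $\hat g_m(p^0,y^0_m)\in\{c_i,c\}$, and different slots in $S_i$ have different colours there.*

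*Proof. Step 1, two groups.* Let $\mathcal A$ and $\mathcal B$ be the sets of slots with colours $c_i$ and $c$ at $(p^0,\boldsymbol y^0)$. Put $u(p,\boldsymbol y):=\varphi_i(p,X_i(\boldsymbol y))$. Near $(p^0,\boldsymbol y^0)$, the image is $c_i$ where $u>0$ and $c$ where $u<0$. By A1, on a small neighbourhood only slots in $\mathcal A$ can paint $c_i$, and only slots in $\mathcal B$ can paint $c$. Writing $\alpha$ and $\beta$ for the largest strengths in the two groups, we get

$$u>0\ \Rightarrow\ \alpha>\beta,\qquad u<0\ \Rightarrow\ \alpha<\beta. \tag{2}$$

*Step 2, one pixel.* Intersect finitely many of the dense open sets of A3. This gives a contour point $p$ in the neighbourhood with $\nabla_{y_m}u(p,\boldsymbol y^0)\ne0$ for every $m\in S_i$. Fix $p$. For each $m\in S_i$, choose a vector $e_m$ supported in slot $m$ along which $u$ has derivative $1$ at $\boldsymbol y^0$.

*Step 3, no third colour.* Suppose $m\in S_i$ lies in neither group. For small $t$, the function $u$ has opposite signs at $\boldsymbol y^0\pm te_m$, while $\alpha$ and $\beta$ are unchanged. This contradicts (2).

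*Step 4, no repeated colour.* Suppose $m\ne m'$ lie in $S_i\cap\mathcal A$. For small $t>0$, consider

$$\boldsymbol y^0+t(e_m-2e_{m'}),\qquad \boldsymbol y^0+t(e_{m'}-2e_m),\qquad \boldsymbol y^0+t(e_m+e_{m'}).$$

Then $u<0$ at the first two points and $u>0$ at the third, and $\beta$ is the same at all three. At the third point, each slot in $\mathcal A$ has a value that it also has at one of the first two. So $\alpha<\beta$ there, contradicting (2). For $\mathcal B$, exchange the groups and take $t<0$. □

**Proof of Theorem 5.** Part (1) is immediate from Lemma 12.

For part (2), let $p^0$ be the junction, and let $c$ be the colour seen near it outside both objects. The points of $\Gamma_i$ near $p^0$, other than $p^0$, are visible. Their outer colour is $c_j$ on one side of $p^0$ and $c$ on the other. By Lemma 12 and A1, each $m\in S_i$ has

$$\hat g_m(p^0,y_m)\in\{c_i,c_j\}\cap\{c_i,c\}=\{c_i\}.$$

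By the same two facts, all these slots paint $c_i$ at nearby visible points. Lemma 12 then gives $|S_i|=1$.

The junction is also a limit of visible points of $j$ with outer colour $c$. So every slot in $S_j$ paints $c_j$ or $c$ at $p^0$, and $S_i\cap S_j=\emptyset$. □

**Proof of Theorem 11.** Suppose $S_i=\{m,m'\}$ with $m\ne m'$ in some scene. In the notation of Lemma 12 we may take $m\in\mathcal A$ and $m'\in\mathcal B$. On the points $\boldsymbol y^0+se_m+te_{m'}$, the strength $\alpha$ depends only on $s$, and $\beta$ only on $t$. Both partial derivatives of $u$ are positive near the origin.

For small $s<s'$, choose a small $t$ with $u((s+s')/2,t)=0$. Then $u(s,t)<0<u(s',t)$, and (2) gives $\alpha(s)<\beta(t)<\alpha(s')$. Thus $\alpha$ takes uncountably many values, a contradiction.

So every $S_i$ is a singleton. The open sets $\{J_{i,m}\ne0\}$, $m\in[k]$, partition the connected set $\mathcal Z$, so $S_i$ is constant. These singletons are distinct because the Jacobian is invertible. Renumber the slots and apply SR4. □

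## C FROM LOCAL TO GLOBAL

**Lemma 13 (A shared object stays shared).** *Assume A1 to A4, and let $m\ne m'$. Suppose $S_i=\{m,m'\}$ at the start of a path in $\widehat{\mathcal Z}$ along which $y_m$ and $y_{m'}$ are constant. Then $S_i=\{m,m'\}$ along the whole path.*

*Proof.* On the open set $O$ where $J_{i,m}$ and $J_{i,m'}$ are both nonzero, all other blocks $J_{i,\mu}$ vanish by Theorem 5(1). So on $O$, the map $X_i$ is locally a function of $(y_m,y_{m'})$, and so are these two blocks. They are therefore constant along the path while it stays in $O$. By continuity they are still nonzero at a first exit time, so there is no exit. □

**Lemma 14 (A second slot gives a one-way field).** *Assume A2 and A7. If object $i$ is exposed and $J_{i,m}$ is invertible in some scene, then $S_i=\{m\}$ in that scene.*

*Proof. Step 1, the field.* Suppose that $X_i$ has nonzero derivative along a vector $e$ supported in another slot. Starting from the code of the scene, replace slot $m$ by $b$ and add $te$. Write $x(b,t)$ for the resulting pose of object $i$.

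On a small ball of values $b$, the map $b\mapsto x(b,0)$ is a diffeomorphism onto an open set. Shrink the ball so that the object stays exposed at $t=0$ and

$$V(x(b,0)):=\partial_tx(b,0)$$

is nowhere zero. By A7, some pixel $p$ is entered at a pose $x(b,0)$ and left at a pose $x(b',0)$.

*Step 2, a checkerboard.* For small $t>0$, the pixel $p$ has colour $c_i$ at $(b,t)$ and $(b',-t)$. It does not have colour $c_i$ at $(b,-t)$ or $(b',t)$.

Consider four strengths at $p$: those of slot $m$ at $b$ and at $b'$, and the largest among the other slots at $t$ and at $-t$. A largest one of these four wins in both scenes in which it occurs. The same slot with the same latent then paints $p$ in two scenes that share their first or their second argument. But every such pair has different colours, a contradiction. □

### C.1 PROOF OF THEOREM 6

*Step 1, the base scene.* If $S_i=\{m\}$, then $J_{i,m}$ is invertible, because the Jacobian of $X$ is.

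Fix $i<k$ and take the path of A6. At its end, $S_i=\{\pi(i)\}$ for some slot $\pi(i)$, by Theorem 5(2). Along the path this condition is closed, since it says that the other blocks vanish. It is open by Lemma 14. So it holds at $\mathbf z^*$.

Invertibility of the Jacobian makes $\pi(1),\dots,\pi(k-1)$ distinct. The remaining slot $\pi(k)$ influences only object $k$, so $J_{k,\pi(k)}$ is invertible. Lemma 14 gives $S_k=\{\pi(k)\}$ at $\mathbf z^*$.

If $n=1$, every nonzero block is invertible, and Lemma 14 gives the same conclusion at $\mathbf z^*$ without A6.

Renumber the slots so that $\pi$ is the identity. Call a scene *good* if $S_i=\{i\}$ for all $i$. The good scenes form a closed set that contains $\mathbf z^*$.

*Step 2, a product of good scenes has a good neighbourhood.* Let $P=\prod_iP_i$ consist of good scenes, where each $P_i$ is the image of a polygonal path. Suppose that

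(★) for all $l<i$ and $a\in P_i$, some $a'\in P_l$ has $K_l(a')\cap K_i(a)=\emptyset$.

We claim that every $\mathbf z\in P$ has a neighbourhood of good scenes. Near $\mathbf z$, all diagonal blocks are invertible. If the claim fails, Theorem 5(1) gives fixed indices $i\ne j$ and scenes $\mathbf z^r\to\mathbf z$ with $S_i=\{i,j\}$.

Use (★) to move every object $l<i$ with $l\neq j$ off object $i$, keeping all other objects fixed. This gives a polygonal path $\gamma$ in $P$ from $\mathbf z$ to a scene $\mathbf z'$. The Jacobian is block diagonal on $P$, so slots $i$ and $j$ are constant along $\mathbf h\circ\gamma$. For large $r$, the translated path

$$\mathbf h\circ\gamma+\mathbf h(\mathbf z^r)-\mathbf h(\mathbf z)$$

lies in the open set $\widehat{\mathcal Z}$. By Lemma 13, there are scenes arbitrarily close to $\mathbf z'$ with $S_i=\{i,j\}$. This condition is open by Theorem 5(1). So A4 gives such a scene in general position, close enough to $\mathbf z'$ that:

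- the blocks $J_{i,i}$ and $J_{j,j}$ are invertible;
- no object in front of $i$, except possibly $j$, meets $K_i$.

If object $i$ is exposed in this scene, Lemma 14 gives a contradiction. Otherwise $j<i$ and $\Gamma_i$ meets $K_j$. The curve $\Gamma_i$ is connected and has a visible point, so it meets $\Gamma_j$. Any such point is a T-junction of $j$ over $i$. Theorem 5(2) gives $S_j\cap S_i=\emptyset$, yet both sets contain $j$. This proves the claim.

*Step 3, growing the product.* Fix any scene $\mathbf z$. For $l=k,k-1,\dots,1$, choose a polygonal path $\gamma_l:[0,1]\to\mathcal Z_l$ that starts at $z_l^*$ and visits $z_l$. Require also that for each $i>l$, every silhouette on $\gamma_i$ is disjoint from some silhouette on $\gamma_l$. By A5 and compactness, this asks $\gamma_l$ to visit only finitely many further poses. For $0\le t\le k$, put

$$P(t):=\prod_i\gamma_i([0,t_i]),\qquad t_i:=\min\{1,\max\{0,t-i+1\}\}.$$

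Each $P(t)$ satisfies (★). If $t_i=0$, use the pose $z^*_l$. If $t_i>0$, then $t_l=1$ for all $l<i$.

The set of $t$ for which $P(t)$ consists of good scenes contains $0$. It is closed because the good set is closed. It is open by Step 2 and compactness. So $P(k)$ is good, and it contains $\mathbf z$. Every scene is therefore good, and SR4 completes the proof. □

## D ONE-WAY FIELDS

We drop the object index. For a one-way field, let $E$ and $L$ be the sets of entered and left pixels.

**Lemma 15 (Swept regions).** *The sets $E$ and $L$ are open, and $E\cap\overline L=\overline E\cap L=\emptyset$. If $a$ precedes $a'$ on an integral curve, then*

$$\operatorname{int}K(a')\setminus K(a)\subseteq\overline E,\qquad \operatorname{int}K(a)\setminus K(a')\subseteq\overline L.$$

*Proof.* Where a pixel is entered or left, $\nu\ne0$. By the implicit function theorem, each nearby pixel lies on the contour of a nearby pose, with the same sign of $\nu\cdot V$. So $E$ and $L$ are open. They are disjoint, so each misses the closure of the other.

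For an integral curve $a(t)$, project the $C^1$ surface $\{(p,t):\varphi(p,a(t))=0\}$ to $p$. By SR1, for a dense set of pixels all zeros of $t\mapsto\varphi(p,a(t))$ are simple. If such a function goes from negative to positive, it has a zero with positive derivative, so the pixel is entered. This proves the first inclusion, and the second is symmetric. □

### D.1 PROOF OF THEOREM 9

*Part (1).* Suppose a one-way field exists, and let $x(t)$ be an integral curve (SR2), viewed as a curve of translation vectors. Choose axes so that $x'(0)$ is horizontal. Let $p$ be a highest point of $K(x(0))$.

By A3 the contour has no horizontal segment, so it has slopes of both signs arbitrarily near $p$. Hence both open sets $E$ and $L$ meet $\operatorname{int}K(x(0))$ in every neighbourhood of $p$.

Suppose $p\notin K(x(t))$ for some $t>0$. By Lemma 15, the part of $\operatorname{int}K(x(0))$ near $p$ lies in $\overline L$, so it misses $E$. This is a contradiction. Thus $p\in K(x(t))$, and $x(t)$ is no lower than $x(0)$.

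The same argument at a lowest point shows that $x(t)$ is no higher. So the motion is horizontal, and the points $p-x(t)+x(0)$ trace a horizontal segment at the top of $K(x(0))$. This contradicts A3.

*Part (2). Step 1, opposite points move oppositely.* Let $\mathbf n(\theta)$ be the unit vector at angle $\theta$, and let $H(\theta,a)$ be the support function. The contour point with outward normal $\mathbf n(\theta)$ is $p(\theta,a)=H\mathbf n+H_\theta\mathbf n'$. At that point, $\nu$ is a positive multiple of $\nabla_aH$.

Suppose $V$ is one-way, and put $\psi:=\nabla_aH\cdot V$. The width $H(\theta,a)+H(\theta+\pi,a)=D(\theta)$ does not depend on $a$, so

$$\psi(\theta+\pi,a)=-\psi(\theta,a),\qquad p(\theta,a)-p(\theta+\pi,a)=D\mathbf n+D'\mathbf n'=:\delta(\theta).$$

Here $\delta'=(D+D'')\mathbf n'$, and $D+D''>0$ is the sum of two radii of curvature.

*Step 2, a point between $E$ and $L$.* Fix a pose $a^0=(x^0,w^0)$ in the domain of $V$. By A3 and Step 1, the function $\psi(\cdot,a^0)$ takes both signs and is nonzero on a dense set. The circle is connected, so some $\theta_0$ is a limit of angles of both signs. Thus

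$$p^0:=p(\theta_0,a^0)\in\overline E\cap\overline L.$$

*Step 3, transport by $\delta$.* Fix $w=w^0$ and vary $x$. There are an open interval $I\ni\theta_0$ and an open disc $N\ni p^0$ such that each $(\theta,p)\in I\times N$ satisfies $p=p(\theta,a)$ for exactly one such pose $a$, which lies in the domain of $V$.

By A3, the pairs with $\psi\ne0$ are dense in $I\times N$. For these pairs, $(p,p-\delta(\theta))$ lies in $E\times L$ or in $L\times E$. So $p\in E$ holds exactly when $p-\delta(\theta)\in L$. Both conditions are open in $(\theta,p)$, and taking closures gives

$$p\in\overline E\iff p-\delta(\theta)\in\overline L\qquad\text{on }I\times N. \tag{3}$$

*Step 4, the contradiction.* By (3), a step $\delta(\theta')-\delta(\theta)$ with $\theta,\theta'\in I$ preserves membership in $\overline E$, provided that it stays in $N$. Choose $\theta_1,\theta_2\in I$ with $\delta'(\theta_1)$ and $\delta'(\theta_2)$ independent. For small $s$ and $t$, the points

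$$p^0+\delta(\theta_1+s)-\delta(\theta_1)+\delta(\theta_2+t)-\delta(\theta_2)$$

lie in $\overline E$ and fill a neighbourhood of $p^0$. That neighbourhood misses $L$, contradicting $p^0\in\overline L$.

*Part (3). Step 1, pin two points.* Choose axes so that the direction $\theta$ is vertical. Let $\xi_+$ and $\xi_-$ be the abscissae of the top and the bottom of $K(a^0)$. Near these points the contour is a graph $F_\pm(\xi,a)$. Put

$$G(a):=\big(F_+(\xi_+,a),\,F_-(\xi_-,a)\big).$$

At $a^0$, both graphs have zero slope at $\xi_\pm$. So the difference of the two components of $G$ has gradient $\nabla_aD\ne0$. The map $dG$ sends vertical translation to $(1,1)$. Hence $dG$ has rank two. Horizontal translation $e$ lies in its kernel at $a^0$.

Let $V(a)$ be the orthogonal projection of $e$ onto $\ker dG(a)$. It is smooth and nonzero near $a^0$, and $V(a^0)=e$.

*Step 2, the sign depends only on the pixel.* The function $\nabla_aF_\pm(\xi,a)\cdot V(a)$ vanishes at $\xi=\xi_\pm$ for every $a$. At $a^0$ it equals $-\partial_\xi F_\pm$, whose $\xi$-derivative is nonzero by positive curvature. So near the top and the bottom, for all nearby poses, its sign is determined by the sign of $\xi-\xi_\pm$.

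At every other point of $\Gamma(a^0)$ we have $\nu\cdot e\ne0$, so the sign of $\nu\cdot V$ is constant for nearby pixels and poses. Cover $\Gamma(a^0)$ by finitely many of these pixel neighbourhoods. On a small enough ball around $a^0$, all contours stay in the cover, and $V$ is one-way. □

## E THE COUNTEREXAMPLES

Both constructions modify two slots of the standard decoder. Renumbering the learned slots lets us choose which of the two wins a tie.

### E.1 PROOF OF PROPOSITION 7

*Step 1, separate the coordinates.* For $i\in\{k-1,k\}$ and each pixel $p$, we find real functions $\alpha_{i,p}$ and $\beta_{i,p}$ with

$$p\in K_i(x)\iff\alpha_{i,p}(x^1)\ge\beta_{i,p}(x^2)\qquad(x\in\mathcal Z_i).$$

For a disc, use (1). Otherwise write $\varphi_i(p,x)=\varphi_i(p-x)$. If the square $p-\mathcal Z_i$ misses the zero set of $\varphi_i$, use constants.

By compactness, on every sufficiently small square that meets the zero set, one partial derivative of $\varphi_i$ has no zero. Membership is then monotone in one coordinate. It therefore has the form $\pm x^1\ge\beta(x^2)$ or $\alpha(x^1)\ge\pm x^2$. The threshold is taken outside the square when a whole row or column is in or out.

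*Step 2, the decoder.* Put $y_{k-1}:=(z_{k-1}^1,z_k^1)$ and $y_k:=(z_{k-1}^2,z_k^2)$. On the reach of object $i\in\{k-1,k\}$, let:

- slot $k-1$ have colour $c_i$ and score $\arctan\alpha_{i,p}(z_i^1)$;
- slot $k$ have colour $c_0$ and score $\arctan\beta_{i,p}(z_i^2)$.

Outside both reaches, give both slots the score $-3$. The colours extend continuously by SR3. Let slot $k-1$ win ties. The arctangents exceed the background score and lie below the score of any front object that covers the pixel. So the image is reproduced exactly. □

### E.2 PROOF OF PROPOSITION 8

*Step 1, localise.* Take a small ball $U\ni a^0$ whose closure lies in the domain of $V$, and put $R:=\bigcup_{a\in\overline U}K_k(a)$. In case (a), let $W$ be a small ball around the given pose of object $j$. In case (b), let $W:=\mathcal Z_j$. Shrink the balls until:

- $R$ misses $K_j(b)$ for every $b$ in the closure of $W$ in $\mathcal Z_j$;
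- any two contours with poses in $U$ have outward normals at an acute angle wherever they meet.

Let $\Phi^t$ be the flow of $\chi V$ on $\mathcal Z_k$, where $\chi\ge0$ is smooth, has compact support in $U$, and is positive at $a^0$. Its nonconstant orbits are reparametrised integral curves of $V$.

*Step 2, each pixel changes in one direction.* Say that $p$ is *gained* if $p\in K_k(a_2)\setminus K_k(a_1)$ with $a_1$ before $a_2$ on an orbit. Say that it is *lost* if $p\in K_k(a_3)\setminus K_k(a_4)$ with $a_3$ before $a_4$ on an orbit.

Suppose both occur. By the angle condition, the interiors of $K_k(a_2)$ and $K_k(a_3)$ overlap arbitrarily near $p$. By Lemma 15, some nonempty open set then lies in $\overline E\cap\overline L$. It must meet $E$, contradicting $E\cap\overline L=\emptyset$. So no pixel is both gained and lost.

Pixels outside $R$ are never gained. In case (a) we have $E=\emptyset$, and Lemma 15 shows that no pixel is gained.

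*Step 3, the mixing map.* Take a nonconstant smooth function $\omega:\mathcal Z_j\to[0,1]$ supported in $W$, and put

$$X(\boldsymbol y):=\big(y_1,\dots,y_{k-1},\Phi^{\omega(y_j)}(y_k)\big).$$

This is a smooth diffeomorphism of $\mathcal Z$. Where $y_k=a^0$ and $\nabla\omega(y_j)\ne0$, we have $S_k=\{j,k\}$. So $\mathbf h:=X^{-1}$ is not disentangled.

*Step 4, a threshold.* Put $\omega_p:=\omega$ if $p$ is never gained, and $\omega_p:=1-\omega$ otherwise. Silhouettes are closed, so Step 2 gives a number $\rho(p,y_k)\in[0,1]\cup\{-3\}$ with

$$p\in K_k(X_k(\boldsymbol y))\iff\omega_p(y_j)\le\rho(p,y_k). \tag{4}$$

The value $-3$ is used when no pose $\Phi^t(y_k)$ with $0\le t\le1$ covers $p$.

*Step 5, the decoder.* Give slot $k$ the score $\rho$, and let it win ties. On $R\times W$, give slot $j$ the score $\omega_p(y_j)$ and the colour $c_0$. Elsewhere keep its standard score, and keep its colour $c_j$ on its own silhouette. Step 1 and SR3 provide a continuous colour with these values.

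There are three cases to check.

1. An object $i<k$ covers $p$. Then the frontmost such object wins, as before.
2. No such object covers $p$, and $(p,y_j)\in R\times W$. By (4), slot $k$ wins exactly on its true silhouette. Otherwise slot $j$ wins and paints the background.
3. No such object covers $p$, and $(p,y_j)\notin R\times W$. Then $p\notin R$, or we are in case (a) with $\omega(y_j)=0$. Either way $p$ is never gained, so $\rho\ge0$ exactly when $p\in K_k(y_k)$. Either way this is equivalent to $p\in K_k(X_k(\boldsymbol y))$. Slot $k$ wins in that event, and the background wins otherwise.

Thus $\hat{\mathbf f}=\mathbf f\circ X$, and A1 and A2 hold. □
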